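# Exact Convergence Conditions for Momentum Algorithms with Coordinate-wise Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient descent, heavy ball and Nesterov's method on $C^{1+\alpha}$ cost functions when every coordinate has its own stepsize sequence of Robbins–Monro type. We determine exactly how unequal these sequences may be. One condition is necessary and sufficient to guarantee that the gradient tends to zero. A weaker one is necessary and sufficient to guarantee this along a subsequence. Both remain sufficient for random stepsizes. For convex costs neither is needed on bounded runs, but on unbounded runs the gradient can stay away from zero. Finally, we give a smooth coercive cost with bounded additive noise on which the gradients of coordinate-wise AdaGrad do not tend to zero.

## 1 Introduction

Many learning tasks amount to the problem
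$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x),$$
where $f$ is nonconvex and only noisy values of $\nabla f$ are available. The standard methods are stochastic gradient descent (SGD), stochastic heavy ball (SHB) and stochastic Nesterov's accelerated gradient (SNAG).

Wang and Tang [1] analyzed the three methods together for costs with an $\alpha$-Hölder gradient. They proved that $f(\mathbf x_t)$ converges and $\nabla f(\mathbf x_t)\to0$ almost surely whenever the scalar, possibly random, stepsizes satisfy
$$\sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^{1+\alpha}<\infty. \tag{1}$$
They applied this to a perturbed Adam algorithm and remarked that the analysis extends to coordinate-wise stepsizes.

Under their assumptions on that algorithm, the stepsizes of different coordinates stay within a constant factor of each other. This fails when layers have different decay rates or are frozen in turn, and it can fail for AdaGrad. We therefore ask: *if each coordinate has its own sequence satisfying (1), what else is needed for convergence?* Our contributions are as follows.

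- We find the exact condition for $\nabla f(\mathbf x_t)\to0$ and the exact condition for $\liminf\|\nabla f(\mathbf x_t)\|=0$ (Theorems 1 and 2). Neither depends on $\alpha$ or on the momentum parameters. For example, stepsizes $t^{-r_i}$ guarantee the first conclusion only when all exponents coincide.
- For convex costs, no relation between the coordinates is needed on bounded runs (Theorem 3). Boundedness cannot be dropped, even when a minimizer exists (Theorem 4).
- Coordinate-wise AdaGrad can create the harmful imbalance itself. Its gradients need not tend to zero on a coercive $C^\infty$ cost with two-point noise (Theorem 5).

Section 2 reviews earlier work. Section 3 proves the exact conditions. Sections 4 and 5 treat convex costs and adaptive stepsizes, and Section 6 lists what remains open.

## 2 Related Works

Bertsekas and Tsitsiklis [3] proved almost sure convergence of nonconvex SGD without assuming bounded iterates. Their hypotheses allow a scalar stepsize times a uniformly well-conditioned scaling. Hölder gradients are treated in [1, 4], and more slowly decaying scalar stepsizes in [5]. We take the unified algorithm and its auxiliary sequence from Yan et al. [2]. Our Lemma 1 adapts the supermartingale arguments of [1, 3].

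Unequal stepsizes are classical in asynchronous computation. The results of [6, 7] assume that the coordinates are updated at comparable rates. Tsitsiklis [8] needs no comparability, but relies on monotonicity or maximum-norm contraction. Our stronger condition resembles persistence of excitation in adaptive control [9]. We know of no earlier necessary and sufficient condition for gradient methods with coordinate-wise stepsizes.

For exact coordinate minimization, Powell [10] showed that the gradient can stay away from zero in dimension three. Two blocks, or convexity, restore stationarity of limit points [11]. Theorem 2 uses Powell's idea of passing the gradient between idle coordinates, but must realize it for an arbitrary prescribed schedule. The series in Corollary 1(c) is analogous to the sufficient condition of Tseng and Bertsekas [12] for convex relaxation methods. Theorem 3 is in the spirit of results on projections in arbitrary order [13]. Bolte and Pauwels [14] constructed smooth convex costs on which block minimization has nonconvergent iterates. In Theorem 4 even approximate stationarity fails.

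AdaGrad was introduced in [15]. Its scalar version converges almost surely under suitable assumptions [16, 17], and nonconvex rates covering the coordinate-wise version appear in [18, 19]. Li and Orabona [16] also study almost sure convergence for a delayed coordinate-wise rule. Theorem 5 covers that rule and shows that the conclusion $\nabla f(\mathbf x_t)\to0$ needs more than smoothness, bounded gradients and bounded noise. Its construction uses infinitely flat functions, as do the classical nonconvergent gradient trajectories discussed in [20].

## 3 Momentum Methods with Coordinate-wise Stepsizes

### 3.1 Notations and Setup

The norm $\|\cdot\|$ is Euclidean, $\mathbf e_i$ is the $i$-th basis vector, and $\mathbf 1=(1,\dots,1)$. The letter $C$ denotes constants that may change from line to line. Let
$$\Gamma_t=\operatorname{diag}(\gamma_{t,1},\dots,\gamma_{t,d}),\qquad \gamma_{t,i}\ge0,\qquad \gamma_t=\sum_i\gamma_{t,i}.$$

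**Algorithm 1 (coordinate-wise stochastic unified momentum).** Given $\beta\in[0,1)$, $s\ge0$ and $\mathbf y_0^s=\mathbf x_0\in\mathbb R^d$, obtain a stochastic gradient $\mathbf g_t$ at $\mathbf x_t$ and set
$$\mathbf y^s_{t+1}=\mathbf x_t-s\Gamma_t\mathbf g_t,\qquad \mathbf x_{t+1}=\mathbf x_t-\Gamma_t\mathbf g_t+\beta(\mathbf y^s_{t+1}-\mathbf y^s_t).$$

The choices $\beta=0$, $s=0$ and $s=1$ give SGD, SHB and SNAG, respectively. Put
$$\theta=\frac1{1-\beta},\qquad \mu=\theta\beta((1-\beta)s-1),\qquad \mathbf p_t=\theta\beta(\mathbf x_t-\mathbf y_t^s),\qquad \mathbf z_t=\mathbf x_t+\mathbf p_t.$$
Substitution gives $\mathbf p_0=0$ and
$$\mathbf z_{t+1}=\mathbf z_t-\theta\Gamma_t\mathbf g_t,\qquad \mathbf p_{t+1}=\beta\mathbf p_t+\mu\Gamma_t\mathbf g_t. \tag{2}$$

Write $\mathbf G_t=\nabla f(\mathbf x_t)$. Let $(\mathcal F_t)$ be a filtration such that $\Gamma_t$ is $\mathcal F_t$-measurable and $\mathbf g_t$ is $\mathcal F_{t+1}$-measurable. We assume the following.

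**(A.1)** $f\in C^1(\mathbb R^d)$ and $f_*=\inf f>-\infty$.

**(A.2)** $\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|\le A\|\mathbf x-\mathbf y\|^\alpha$ for some $A>0$ and $\alpha\in(0,1]$.

**(A.3)** $\mathbb E[\mathbf g_t\mid\mathcal F_t]=\mathbf G_t$.

**(A.4)** $\mathbb E[\|\mathbf g_t-\mathbf G_t\|^2\mid\mathcal F_t]\le C(1+\|\mathbf G_t\|^2)$.

**(A.5)** Almost surely, $(\gamma_{t,i})_{t\ge0}$ satisfies (1) for each $i$.

For a finite interval $I$ of integers, define
$$T_i(I)=\sum_{t\in I}\gamma_{t,i},\qquad T(I)=\sum_{t\in I}\gamma_t.$$
A *subdivision* is a sequence of integers $0\le t_0<t_1<\cdots$ whose *cells* $I_n=[t_n,t_{n+1})$ satisfy $T(I_n)>0$. For $n\ge1$, let
$$\Delta_n=\frac1{T(I_{n-1})}+\frac1{T(I_n)}+\min_iT_i(I_{n-1}\cup I_n).$$

**Definition.** The stepsizes are *balanced* if there is $K<\infty$ such that
$$T(I)\le K\,(1+T_i(I))\qquad\text{for every interval } I\text{ and every } i.$$
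They are *weakly balanced* if $\sum_n\Delta_n=\infty$ for every subdivision.

For balanced stepsizes, $\Delta_n\le1$ implies $1/\Delta_n\le T(I_n)\le2K$. Hence
$$\Delta_n\ge\min\{1,1/(2K)\}, \tag{3}$$
so balanced stepsizes are weakly balanced. Both conditions allow $\min_i\gamma_{t,i}=0$ for every $t$.

### 3.2 Almost Sure Convergence

**Theorem 1.** *Assume (A.1)–(A.5). On almost every sample path of Algorithm 1:*

*(i) $f(\mathbf x_t)$ converges;*

*(ii) if the stepsizes are weakly balanced, then $\liminf_t\|\nabla f(\mathbf x_t)\|=0$;*

*(iii) if the stepsizes are balanced, then $\nabla f(\mathbf x_t)\to0$.*

We first collect what holds without any relation between the coordinates.

**Lemma 1.** *Under (A.1)–(A.5), almost surely:*

*(a) $f(\mathbf x_t)$ converges, $(\mathbf G_t)$ is bounded, and $\mathbf G_{t+1}-\mathbf G_t\to0$;*

*(b) $\sum_t\langle\mathbf G_t,\Gamma_t\mathbf G_t\rangle<\infty$;*

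*(c) $\mathbf x_t+\theta\sum_{j<t}\Gamma_j\mathbf G_j$ converges.*

*Proof.* Let $q=1+\alpha$ and $V_t=f(\mathbf z_t)-f_*+\theta\|\mathbf p_t\|^q$. By (A.2),
$$f(\mathbf z+\mathbf h)\le f(\mathbf z)+\langle\nabla f(\mathbf z),\mathbf h\rangle+\tfrac Aq\|\mathbf h\|^q. \tag{4}$$
Minimizing over $\mathbf h$ gives $\|\nabla f(\mathbf z)\|^{q/\alpha}\le C(f(\mathbf z)-f_*)$. Since $\|\mathbf G_t-\nabla f(\mathbf z_t)\|\le A\|\mathbf p_t\|^\alpha$, we obtain $\|\mathbf G_t\|^{q/\alpha}\le CV_t$.

By (2), (4), Young's inequality and the convexity of $\|\cdot\|^q$,
$$f(\mathbf z_{t+1})\le f(\mathbf z_t)-\theta\langle\mathbf G_t,\Gamma_t\mathbf g_t\rangle+\|\mathbf p_t\|^q+C\|\Gamma_t\mathbf g_t\|^q,$$
$$\|\mathbf p_{t+1}\|^q\le\beta\|\mathbf p_t\|^q+C\|\Gamma_t\mathbf g_t\|^q.$$
As $1+\theta\beta=\theta$, assumptions (A.3) and (A.4) give
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t+C\gamma_t^q(1+V_t)-\theta\langle\mathbf G_t,\Gamma_t\mathbf G_t\rangle.$$
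For such an inequality, the Robbins–Siegmund theorem [21] states that, almost surely on $\{\sum\gamma_t^q<\infty\}$, $V_t$ converges and the subtracted terms are summable. This proves (b) and the boundedness of $(\mathbf G_t)$.

The series $\sum_t\Gamma_t(\mathbf g_t-\mathbf G_t)$ has conditionally centered terms with almost surely summable conditional variances, so it converges almost surely. Hence $\Gamma_t\mathbf g_t\to0$, and (2) gives $\mathbf p_t\to0$ and (c). It follows that $\mathbf x_{t+1}-\mathbf x_t\to0$ and $f(\mathbf x_t)-f(\mathbf z_t)\to0$, which completes (a). ∎

*Proof of Theorem 1.* Fix a path on which Lemma 1 and (A.5) hold. Assertion (i) is contained in (a). Suppose that $\limsup\|\mathbf G_t\|_\infty>5\epsilon>0$, and put
$$\rho=(\epsilon/A)^{1/\alpha},\qquad \mathcal E(I)=\sum_{t\in I}\langle\mathbf G_t,\Gamma_t\mathbf G_t\rangle.$$
Choose $t_0$ so large that, from $t_0$ on, $\|\mathbf G_{t+1}-\mathbf G_t\|_\infty\le\epsilon$ and any two terms of the sequence in (c) differ by at most $\rho/2$. Define
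$$t_{n+1}=\min\{t>t_n:\|\mathbf G_t-\mathbf G_{t_n}\|_\infty\ge\epsilon\}.$$
All these times are finite. Otherwise the last finite one would satisfy $\|\mathbf G_{t_n}\|_\infty>4\epsilon$. One coordinate of $\mathbf G_t$ would then exceed $3\epsilon$ in modulus forever, contradicting (b) and (A.5).

By (A.2), $\|\mathbf x_{t_{n+1}}-\mathbf x_{t_n}\|\ge\rho$. The choice of $t_0$ and the Cauchy–Schwarz inequality give
$$\frac\rho2\le\theta\sum_{t\in I_n}\|\Gamma_t\mathbf G_t\|\le\theta\sqrt{T(I_n)\mathcal E(I_n)}.$$
Thus $(t_n)$ is a subdivision, and $1/T(I_n)\le4\theta^2\rho^{-2}\mathcal E(I_n)$.

The set $S=\{n\ge1:\|\mathbf G_{t_n}\|_\infty\ge4\epsilon\}$ is infinite. On $I_{n-1}\cup I_n$ we have $\|\mathbf G_t-\mathbf G_{t_n}\|_\infty\le3\epsilon$. So for each $n\in S$, some coordinate satisfies $|G_{t,i}|\ge\epsilon$ throughout these two cells, and
$$\min_iT_i(I_{n-1}\cup I_n)\le\epsilon^{-2}\mathcal E(I_{n-1}\cup I_n).$$
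By (b), $\sum_{n\in S}\Delta_n<\infty$. For balanced stepsizes this contradicts (3), which proves (iii).

If $\liminf\|\mathbf G_t\|_\infty>5\epsilon$, then $S$ contains all large $n$, so the stepsizes are not weakly balanced. This proves (ii). ∎

### 3.3 Necessity of the Conditions

Let $C_b^\infty$ be the class of smooth functions that are bounded together with each of their derivatives. They satisfy (A.1), and (A.2) for every $\alpha$.

**Theorem 2.** *Fix $\beta$, $s$ and deterministic stepsizes satisfying (A.5). Run Algorithm 1 from $\mathbf x_0=0$ with exact gradients.*

*(i) If the stepsizes are not balanced, there is $f\in C_b^\infty(\mathbb R^d)$ with $\limsup_t\|\nabla f(\mathbf x_t)\|\ge1/4$.*

*(ii) If they are not weakly balanced, there is $f\in C_b^\infty(\mathbb R^d)$ with $\liminf_t\|\nabla f(\mathbf x_t)\|\ge1/4$.*

In the construction, the iterates slide down a gentle slope in the direction $\mathbf 1$. We tune the slope so that their position records the current cell. A large partial derivative can then be placed in whichever coordinate is nearly idle.

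**Lemma 2.** *In both cases of Theorem 2, there are a subdivision, an infinite set $S$ of positive integers and coordinates $i_n$ for $n\in S$, such that*
$$\sum_n\frac1{T(I_n)}<\infty,\qquad\sum_{n\in S}T_{i_n}(I_{n-1}\cup I_n)<\infty.$$
*In case (ii), $S$ can consist of all positive integers.*

*Proof.* Case (ii) is the definition. In case (i), the ratio $T(I)/(1+T_i(I))$ is unbounded. This remains true for intervals that start after any given time, so we may assume $\gamma_t\le1$ on $I$.

Given $M\ge1$, cut $I$ from the left into pieces with $M\le T\le M+1$, discarding the remainder. They form at least $T(I)/(2M+2)-1$ disjoint adjacent pairs. If the ratio is large enough, one pair has $T_i\le1/M$.

Select such a pair for each $M=2^k$, so late that the gap after the preceding pair has $T\ge2^k$. Use the selected pieces and the gaps as cells, and let $S$ index the second piece of each pair. ∎

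*Proof of Theorem 2.* **Step 1: the cost function.** Fix smooth functions $\chi,m:\mathbb R\to[0,1]$ as follows. The function $\chi$ is nondecreasing, equals $0$ on $(-\infty,0.2]$ and equals $1$ on $[0.4,\infty)$. The function $m$ is supported in $(0.5,0.9)$ and equals $1$ on $[0.6,0.8]$. Set
$$B=2+2\|\chi'\|_\infty,\qquad C_1=(\theta+|\mu|)B,\qquad K=4+2C_1\|\chi'\|_\infty.$$
With the data of Lemma 2, put $\rho_n=T_{i_n}(I_{n-1}\cup I_n)$ for $n\in S$ and $\rho_n=0$ otherwise. Let
$$v_n=K\Big(\frac1{T(I_{n-1})}+\frac1{T(I_n)}+\rho_n+\rho_{n+1}\Big),$$
omitting the first term when $n=0$. Then $\sum v_n<\infty$.

Let $\epsilon\in(0,1)$ be small. Merge a long initial segment into a single cell, renumber, and delete finitely many elements of $S$. We may then assume
$$t_0=0,\qquad 0,1\notin S,\qquad v_n\le\epsilon\ \text{ for all }n,\qquad\gamma_t\le\epsilon\ \text{ for }t\ge t_1.$$
The constants $C$ below depend only on $\beta,s,\chi$ and $\sup_t\gamma_t$.

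For parameters $\lambda_n\in[0,1]$, define $h(\sigma)=v_0\chi(\sigma+1)$ for $\sigma\le0$ and
$$h(\sigma)=\big[v_n+(v_{n+1}-v_n)\chi(\sigma-n-0.4)\big]\big[1-\lambda_nm(\sigma-n)\big],\qquad n\le\sigma\le n+1.$$
This function is smooth, nonnegative and integrable, and equals $v_n$ on $[n-0.1,n+0.5]$. Let $b_k(\sigma)=\chi(\sigma-k+1)-\chi(\sigma-k)$. With $\sigma=\langle\mathbf 1,\mathbf x\rangle$ and parameters $c_k\in\mathbb R$, set
$$f(\mathbf x)=\int_\sigma^\infty h(u)\,du+\sum_{k\in S}b_k(\sigma)\sin(x_{i_k}-c_k).$$
For every choice of the parameters, $f\in C_b^\infty$ and
$$\nabla f=\sum_{k\in S}b_k(\sigma)\cos(x_{i_k}-c_k)\,\mathbf e_{i_k}-\Big[h(\sigma)-\sum_{k\in S}b_k'(\sigma)\sin(x_{i_k}-c_k)\Big]\mathbf 1. \tag{5}$$
Every partial derivative is bounded in modulus by $B$.

**Step 2: trial runs.** Write $\sigma_t=\langle\mathbf 1,\mathbf x_t\rangle$ and $\zeta_t=\langle\mathbf 1,\mathbf z_t\rangle$. We choose the parameters inductively so that $c_k=z_{t_{k-1},i_k}$ and
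$$\zeta_{t_n}=n,\qquad n-0.02\le\sigma_t\le n+1.02\quad(t\in I_n). \tag{6}$$

Suppose that the run is constructed up to time $t_n$, with $\zeta_{t_n}=n$. Then $\lambda_0,\dots,\lambda_{n-1}$ and all $c_k$ with $k\le n+1$ are known. For a trial value $\lambda_n=\lambda$, continue the run through $I_n$ using the field (5) with two changes: omit the terms with $k>n+1$, and put $h=v_{n+1}$ on $[n+1,\infty)$. Whatever the later parameters are, these changes have no effect on $\{\sigma\le n+1.2\}$.

On $I_0$ the field is $-h\mathbf 1$, and afterwards $\gamma_t\le\epsilon$. So (2) gives, throughout the run,
$$\|\Gamma_t\mathbf g_t\|_1+\|\mathbf p_t\|_1\le C\epsilon. \tag{7}$$
For $k\in\{n,n+1\}\cap S$, apply (2) to coordinate $i_k$ from time $t_{k-1}$. This gives
$$|x_{t,i_k}-c_k|\le C_1\rho_k+C\epsilon\beta^{t-t_n}\qquad(t\in I_n), \tag{8}$$
where $\beta^0=1$.

As long as $\sigma_t\ge n-0.1$, only $b_n$ and $b_{n+1}$ contribute to the field. In this region their derivatives vanish outside two intervals. The first is $[n+0.2,n+0.4]$, where $h=v_n$. The second is $[n+1.2,n+1.4]$, where only $b_{n+1}'$ can be nonzero and $h=v_{n+1}$. By (8) and the choice of $K$, the bracket in (5) therefore equals $D_t+R_t$ with
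$$\tfrac12h(\sigma_t)\le D_t\le\tfrac32h(\sigma_t),\qquad|R_t|\le C\epsilon\beta^{t-t_n}.$$
The first sum in (5) changes $\zeta$ by at most $\theta(\rho_n+\rho_{n+1})$ in total during $I_n$. Hence
$$\zeta_{t+1}-\zeta_t=\theta\gamma_tD_t+r_t,\qquad\sum_t|r_t|\le C\epsilon, \tag{9}$$
where the sum runs over the steps of $I_n$ before $\sigma_t$ first falls below $n-0.1$.

Take $\epsilon$ so small that $|\zeta_t-\sigma_t|$, $|\zeta_{t+1}-\zeta_t|$ and the sum in (9) are at most $0.01$. Since $D_t\ge0$, induction on $t$ gives $\sigma_t\ge n-0.02$. Thus (9) holds on all of $I_n$, and there $\zeta_t$ never falls more than $0.01$ below an earlier value.

**Step 3: the choice of $\lambda_n$.** If $\lambda=0$, then $h(\sigma_t)\ge\min\{v_n,v_{n+1}\}\ge4/T(I_n)$. By (9), $\zeta_{t_{n+1}}\ge n+1.99$.

If $\lambda=1$, then $D_t=0$ whenever $\zeta_t\in[n+0.61,n+0.79]$. The run can neither jump over this interval nor cross it by means of the $r_t$. Hence $\zeta_{t_{n+1}}<n+1$.

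The number $\zeta_{t_{n+1}}$ depends continuously on $\lambda$, so some $\lambda_n$ gives $\zeta_{t_{n+1}}=n+1$. For this value, $\zeta_t\le n+1.01$ on $I_n$. This proves (6), and it shows that the trial run is the true run for the final $f$.

**Step 4: the gradient.** Along the run, the bracket in (5) is at most $C\epsilon$ in modulus. By (8), each cosine with a nonzero coefficient is at least $1-C\epsilon$.

If $n\in S$, then $b_n(\sigma_{t_n})=1$, so $\|\mathbf G_{t_n}\|\ge1-C\epsilon$. If $n,n+1\in S$ and $t\in I_n$, then $b_n(\sigma_t)+b_{n+1}(\sigma_t)=1$, so $\|\mathbf G_t\|\ge\frac12-C\epsilon$. For small $\epsilon$, these bounds give (i) and (ii). ∎

**Corollary 1.** *Assume (A.5).*

*(a) Stepsizes $\gamma_{t,i}\asymp(t+1)^{-r_i}$ are always weakly balanced. They are balanced if and only if $r_1=\dots=r_d$.*

*(b) If the coordinates use at most two distinct stepsize sequences, the stepsizes are weakly balanced.*

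*(c) Let $d\ge3$. Suppose that the run consists of sweeps, and that sweep $k$ activates the coordinates one at a time, each for one phase of total stepsize $\tau_k$, where $0<\tau_1\le\tau_2\le\cdots$. The stepsizes are balanced if and only if $\sup_k\tau_k<\infty$. They are weakly balanced if and only if $\sum_k1/\tau_k=\infty$.*

*Proof.* (a) We have $\sum_n\Delta_n\ge\sum_{t\ge t_0}\min_i\gamma_{t,i}=\infty$. Equal exponents give balance. For unequal exponents, the intervals $[0,t)$ violate it.

(b) Suppose $\sum\Delta_n<\infty$. On each late cell, one of the two sequences has sum greater than $1$. The minima in $\Delta_n$ and $\Delta_{n+1}$ are therefore attained by the same sequence for all large $n$. That sequence is summable, contrary to (A.5).

(c) An interval containing exactly $j$ full sweeps has $T\le(j+2)d\sup_k\tau_k$ and $T_i\ge j\tau_1$. A single phase has $T=\tau_k$ and $\min_iT_i=0$. This proves the first equivalence.

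If $\sum1/\tau_k<\infty$, take the phases as cells. The minimum in $\Delta_n$ vanishes because $d\ge3$, so $\sum\Delta_n<\infty$. Conversely, suppose $\sum\Delta_n<\infty$ for some subdivision. Then no late cell contains a full sweep. Hence a cell begins in every late sweep $k$, and that cell has $T\le2d\tau_{k+1}$. Therefore $\sum1/\tau_k<\infty$. ∎

## 4 Convex Cost Functions

**Theorem 3.** *Assume (A.1)–(A.5), and let $f$ be convex. Almost surely on $\{\sup_t\|\mathbf x_t\|<\infty\}$, we have $\nabla f(\mathbf x_t)\to0$ and $f(\mathbf x_t)\to f_*$. If $f$ has bounded sublevel sets, this event has probability one.*

*Proof.* Fix a bounded path on which Lemma 1 and (A.5) hold. Among the limit points of $(\mathbf G_t)$, choose $\mathbf a$ with the largest number of nonzero coordinates, and let $J$ be its support. Suppose $J\ne\varnothing$, and put $\epsilon=\frac12\min_{j\in J}|a_j|$.

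Take $k_n\to\infty$ with $\mathbf G_{k_n}\to\mathbf a$. Let $l_n$ be the first later time at which $\|\mathbf G_t-\mathbf a\|\ge\epsilon$. It is finite by Lemma 1(b) and (A.5). Along a subsequence, $\mathbf x_{k_n}\to\mathbf x$ and $\mathbf x_{l_n}\to\mathbf x'$. By Lemma 1(a), the vector $\mathbf a'=\nabla f(\mathbf x')$ satisfies $\|\mathbf a'-\mathbf a\|=\epsilon$. Its support contains $J$, and so equals $J$ by maximality.

For $j\in J$ and large $n$,
$$\sum_{k_n\le t<l_n}\gamma_{t,j}|G_{t,j}|\le\epsilon^{-1}\sum_{t\ge k_n}\langle\mathbf G_t,\Gamma_t\mathbf G_t\rangle\to0.$$
Lemma 1(c) gives $x_j=x_j'$ for $j\in J$. Thus $\langle\mathbf a,\mathbf x'-\mathbf x\rangle=0$. Also $f(\mathbf x')=f(\mathbf x)$, by Lemma 1(a).

The point $\mathbf x$ minimizes the convex function $f-\langle\mathbf a,\cdot\rangle$, so $\mathbf x'$ does too. Hence $\mathbf a'=\mathbf a$, a contradiction. Therefore $\mathbf G_t\to0$, and every limit point of $(\mathbf x_t)$ minimizes $f$. The last assertion follows from Lemma 1(a). ∎

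With scalar stepsizes, the gradient tends to zero whether or not the iterates are bounded [1]. With coordinate-wise stepsizes, convexity does not restore this property.

**Theorem 4.** *There is a convex function $f:\mathbb R^5\to\mathbb R$ that attains its minimum, has a bounded Lipschitz gradient, and has the following property. For all $\alpha,\beta,s$, there are an initial point and deterministic stepsizes satisfying (A.5) for which Algorithm 1 with exact gradients has $\|\nabla f(\mathbf x_t)\|\ge1/\sqrt2$ for every $t$.*

The construction uses an infinite staircase in $\mathbb R^3$ that lies on the boundary of its convex hull. In the rest of this section, the index of $\mathbf e_n\in\mathbb R^3$ is read modulo $3$. For $n,m\ge N=200$, define
$$L_n=n(n+1)(n+2),\qquad\mathbf v_N=0,\qquad\mathbf v_{n+1}=\mathbf v_n+L_n\mathbf e_n,\qquad E_n=[\mathbf v_n,\mathbf v_{n+1}],$$
$$\psi_m(\mathbf u)=\Big\langle\frac{\mathbf e_{m-1}}{m+3}-\frac{\mathbf e_{m+1}}m,\ \mathbf u-\mathbf v_m\Big\rangle.$$

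**Lemma 3.** *We have $\psi_m=0$ on $E_m$, $\psi_m\le0$ on the adjacent edges, and $\psi_m\le-2$ on all other edges.*

*Proof.* Let $k\equiv m+1\pmod3$. The function $\psi_m$ decreases along $E_k$, increases along $E_{k+1}$ and is constant on $E_{k+2}$. Its net change over these three edges is
$$\frac{L_{k+1}}{m+3}-\frac{L_k}m=\frac{3(m-k)(k+1)(k+2)}{m(m+3)}.$$
This is negative for $k>m$ and at most $-3$ for $k=m+1$. It is positive for $k<m$ and at least $2$ for $k=m-2$. The claim follows by moving away from $E_m$ in either direction. ∎

*Proof of Theorem 4.* **Step 1: the cost function.** Let $\omega_m$ be the projection of $\frac12+\sin\log m$ onto $[0,1]$. Then $|\omega_{m+1}-\omega_m|\le1/m$, and each of the values $0$ and $1$ is taken at infinitely many pairs of consecutive indices. On $\mathbb R^3\times\mathbb R$, define
$$\ell_m(\mathbf u,w)=\psi_m(\mathbf u)-m^{-6}\langle\mathbf e_m,\mathbf u\rangle+\omega_mw+\frac{100}m,\qquad\mathbf a_m=\nabla\ell_m.$$
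The first three coordinates of $\mathbf a_m$ form a vector of norm at most $2/m$. Thus $\|\mathbf a_m\|\le2$, $\|\mathbf a_{m+1}-\mathbf a_m\|\le5/m$, and $\|\mathbf a_m-\mathbf a_k\|^2\le2$ for all $m,k$.

Fix $n>N$. All coordinates are nonnegative on the staircase, and $\langle\mathbf e_n,\mathbf u\rangle\le n^4$ on $E_n$. By Lemma 3, on $E_n\times\{0\}$ we have
$$\ell_n\ge\frac{100}n-\frac1{n^2}>0,\qquad\ell_n-\ell_{n+1}\ge\frac{98}{n^2},\qquad\ell_n-\ell_m\ge\frac32\quad(|m-n|\ge2).$$
Every $\mathbf a\in[\mathbf a_{n-1},\mathbf a_n]$ satisfies $\frac12\|\mathbf a_{n+1}-\mathbf a\|^2\le72/n^2$. The functions $\ell_m$ are uniformly Lipschitz, so $E_n\times\{0\}$ has a neighborhood $U_n$ on which $\ell_n>0$ and
$$\ell_m+\tfrac12\|\mathbf a_m-\mathbf a\|^2\le\ell_n\qquad\text{for all }m\notin\{n-1,n\},\ \mathbf a\in[\mathbf a_{n-1},\mathbf a_n]. \tag{10}$$

The function $H=\sup_m(\ell_m+\frac12\|\mathbf a_m\|^2)$ is finite, convex and $2$-Lipschitz. Let
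$$F(\mathbf q)=\min_{\mathbf q'}\{H(\mathbf q')+\tfrac12\|\mathbf q-\mathbf q'\|^2\}$$
be its Moreau envelope. By [22], $F$ is convex, $\nabla F$ is $1$-Lipschitz, and $\nabla F(\mathbf q)=\mathbf a$ if and only if $\mathbf a\in\partial H(\mathbf q-\mathbf a)$. In particular $\|\nabla F\|\le2$. Completing the square shows that $F\ge\ell_n$.

We claim that
$$\nabla F(\mathbf q)\in[\mathbf a_{n-1},\mathbf a_n]\qquad(\mathbf q\in U_n). \tag{11}$$
Let $H_n$ be the maximum of the two terms of $H$ with indices $n-1$ and $n$. The gradient $\mathbf a$ of its envelope at $\mathbf q$ lies in $\partial H_n(\mathbf q-\mathbf a)\subset[\mathbf a_{n-1},\mathbf a_n]$. At $\mathbf q-\mathbf a$, the $m$-th term of $H$ equals
$$\ell_m(\mathbf q)+\tfrac12\|\mathbf a_m-\mathbf a\|^2-\tfrac12\|\mathbf a\|^2.$$
By (10), $H=H_n$ at this point. Since $H\ge H_n$ everywhere, $\mathbf a\in\partial H(\mathbf q-\mathbf a)$, which proves (11).

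Choose a smooth convex nondecreasing $\Phi$ with $\Phi=0$ on $(-\infty,-1]$ and $\Phi'=1$ on $[0,\infty)$. Set
$$f(\mathbf u,x_4,x_5)=\Phi\big(x_4+F(\mathbf u,x_5-x_4)\big).$$
This function is convex and has a bounded Lipschitz gradient. It attains its minimum $0$ when $x_4=x_5$ is sufficiently negative. At every point $(\mathbf u,0,0)$ with $(\mathbf u,0)\in U_n$, (11) gives
$$-2\le\langle\nabla_{\mathbf u}f,\mathbf e_n\rangle\le-n^{-6},\qquad\partial_4f+\partial_5f=1, \tag{12}$$
and $\partial_5f$ lies between $\omega_{n-1}$ and $\omega_n$.

**Step 2: the stepsizes.** Let $C_2=1+2\theta|\mu|$. Choose $\eta_n>0$ so small that $\eta_n^\alpha n^6L_n\le2^{-n}$ and $U_n$ contains the closed $C_2\eta_n$-neighborhood of $E_n\times\{0\}$.

Start at $(\mathbf v_{N+1},0,0)$. Phase $n>N$ begins with $\mathbf z_t=(\mathbf v_n,0,0)$ and $\|\mathbf p_t\|\le C_2\eta_n$. Give the coordinate in direction $\mathbf e_n$ the stepsize $\eta_n$, and all other coordinates zero. By (2), the bound on $\mathbf p_t$ persists. Thus (12) applies at $\mathbf x_t$, and $\mathbf z_t$ advances along the edge. Shorten the last step so that it lands at $(\mathbf v_{n+1},0,0)$. Then use zero stepsizes until $\|\mathbf p_t\|\le C_2\eta_{n+1}$.

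By (12), the stepsizes of phase $n$ sum to a number between $L_n/(2\theta)$ and $n^6L_n$. Their $(1+\alpha)$-th powers therefore sum to at most $2^{-n}$.

Finally, if $\omega_{n-1}=\omega_n=0$, give coordinate 5 the same stepsizes as the moving coordinate during phase $n$. If $\omega_{n-1}=\omega_n=1$, do this for coordinate 4. The corresponding partial derivative vanishes, so the run is unchanged. All five coordinates now satisfy (1), and (12) gives $\|\nabla f(\mathbf x_t)\|\ge1/\sqrt2$. ∎

## 5 Adaptive Stepsizes

When the stochastic gradients are bounded, the coordinate-wise version of the perturbed Adam algorithm in [1] has balanced stepsizes. Theorem 1 therefore confirms its convergence under the assumptions made there. The situation is different for
$$\mathbf x_{t+1}=\mathbf x_t-\Gamma_t\mathbf g_t,\qquad\gamma_{t,i}=\eta\Big(\kappa+\sum_{j\le t}g_{j,i}^2\Big)^{-r}, \tag{13}$$
where $\eta,\kappa>0$ and $\frac12\le r\le1$. The case $r=\frac12$ is AdaGrad. We also allow the delayed rule of [16], in which the sum runs over $j<t$. These rules need not satisfy (A.5), so we give a separate construction.

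**Theorem 5.** *Fix either rule, its parameters, and $\varepsilon\in(0,1)$. There are an initial point and a coercive $f\in C^\infty(\mathbb R^3)$, with bounded derivatives of every positive order, for which the following holds. If*
$$\mathbf g_t=\nabla f(\mathbf x_t)+(0,0,3\xi_t)$$
*with independent uniform signs $\xi_t$, then*
$$\mathbb P\big(\limsup_t\|\nabla f(\mathbf x_t)\|\ge1\big)\ge1-\varepsilon.$$

The noise makes the third stepsize decay. The next lemma keeps the other two from decaying while their coordinates barely move.

**Lemma 4.** *Suppose that $|g_{j,i}|\le1$ for $j\le t$ and $\sum_{j<t}|x_{j+1,i}-x_{j,i}|\le R$. Then $\gamma_{t,i}\ge c(R):=\eta e^{-R/\eta}/(1+\kappa)$.*

*Proof.* Let $Q_j=1+\kappa+\sum_{k<j}g_{k,i}^2$. Under either rule, $\gamma_{j,i}\ge\eta/Q_j$ for $j\le t$. Hence
$$R\ge\sum_{j<t}\gamma_{j,i}g_{j,i}^2\ge\eta\sum_{j<t}\frac{Q_{j+1}-Q_j}{Q_j}\ge\eta\log\frac{Q_t}{Q_0},$$
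and the claim follows from $\gamma_{t,i}\ge\eta/Q_t$. ∎

*Proof of Theorem 5.* Write $\mathbf x=(w,u,y)$ and start at $(0,2,0)$. The coordinate $w$ will act as a timer. It pushes $u$ back and forth across a region where $\partial_yf$ is close to $1$, with long waits between crossings. All stepsizes are at most $\bar\gamma=\eta\kappa^{-r}$.

**Step 1: the cost function.** Fix smooth functions $a,m,b:\mathbb R\to[0,1]$ and a smooth function $\psi$ such that:

- $a$ is supported in $(0,1)$ and equals $1$ on $[0.1,0.9]$;
- $m$ is supported in $(0.2,0.8)$ and equals $1$ on $[0.3,0.7]$;
- $b$ is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$;
- $-1\le\psi'\le0$, with $\psi'=-1$ on $(-\infty,2]$ and $\psi=0$ on $[3,\infty)$.

For $n\ge0$, let $J_n=[1-2^{-n},1-2^{-n-1})$. Let $a_n,m_n$ be $a,m$ transported by the increasing affine map from $[0,1)$ onto $J_n$.

Put $v(w)=\epsilon_0e^{-1/(1-w)}$ for $w<1$ and $v(w)=0$ otherwise. Choose $\epsilon_0>0$ so small that $2v\le1$ and $2\bar\gamma v(w)\le(1-w)/50$ on $[0,1)$. For $n\ge1$, set
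$$M_n=\Big\lceil\frac2{c(1)\inf_{J_n}v}\Big\rceil.$$
Choose $0<\epsilon_n\le e^{-n^2}$ with $7\epsilon_n|a_n'|\le v/2$ on $J_n$ and $2\bar\gamma\epsilon_nM_n\le1$. Then set
$$\delta_n=\min\Big\{\frac1n,\frac{\epsilon_n}{2\|b'\|_\infty}\Big\},\qquad N_n=M_n+\Big\lceil\frac{12}{\epsilon_nc(8n)}\Big\rceil,\qquad N_0=0.$$

For parameters $\lambda_n\in(0,1]$, let $\phi$ be a primitive of $-v\big(1-\sum_{n\ge0}(1-\lambda_n)m_n\big)$, and put
$$f=\phi(w)+\sum_{n\ge1}\epsilon_na_n(w)\psi((-1)^nu)+b(u)\sin y+\log\cosh y. \tag{14}$$
Each derivative of $a_n$ or $m_n$ grows at most exponentially in $n$, while $\epsilon_n$ and the derivatives of $v$ on $J_n$ decay faster than any exponential. So (14) is smooth, also at $w=1$.

Multiply the first two terms of (14) by a compactly supported cutoff in $(w,u)$ that equals $1$ near $[0,1]\times[-4,4]$. Then add a smooth coercive function of $(w,u)$ that vanishes near this rectangle and has bounded derivatives. The resulting $f$ has the required regularity and is coercive. It remains to choose the $\lambda_n$.

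**Step 2: the timer.** Suppose that $|u_t|\le4$, which Step 3 will verify. Then $0\le\psi(\pm u_t)\le7$. Since $a_n'=0$ on the support of $m_n$, on $J_n$ we have
$$\tfrac12\lambda_nv\le-\partial_wf\le2v.$$
Moreover, $-\partial_wf\ge v/2$ where $m_n=0$, and $-\partial_wf=\lambda_nv$ where $m_n=1$.

Thus $w_t$ increases within $[0,1)$, and each step from $J_n$ has length at most $|J_n|/25$. By Lemma 4, $\gamma_{t,1}\ge c(1)$. Let $\tau_n$ be the first time in $J_n$. We obtain three facts:

- $\tau_n$ has a deterministic upper bound depending only on $\lambda_0,\dots,\lambda_{n-1}$;
- for $n\ge1$, $w_t$ spends at most $M_n$ steps in the first tenth of $J_n$;
- after the first tenth, it stays in $\{a_n=1\}$ for at least $0.3|J_n|/(\bar\gamma\lambda_n)$ steps.

We take $\lambda_n$ small enough that the last number exceeds $N_n$.

**Step 3: a crossing.** For $n\ge1$, let $(\mathrm H_n)$ be the following statement. Before $\tau_n$, we have $|u_t|\le4$ and $|g_{t,2}|\le1$, and $u$ has total variation at most $8(n-1)$. In addition,
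$$(-1)^nu_{\tau_n}\in[-4,-2],\qquad|y_t|\le\delta_n\quad(\tau_n\le t\le\tau_n+N_n).$$

Assume $(\mathrm H_n)$, and put $\tilde u_t=(-1)^nu_t$. While $w_t$ is in the first tenth of $J_n$, the sequence $\tilde u_t$ is nondecreasing and gains at most $\bar\gamma\epsilon_nM_n\le\frac12$. It therefore stays outside the support of $b$.

Afterwards, as long as $\tilde u_t\le2$ and $t\le\tau_n+N_n$, we have $|b'(u_t)\sin y_t|\le\epsilon_n/2$. Lemma 4 then gives
$$\tfrac12c(8n)\epsilon_n\le\tilde u_{t+1}-\tilde u_t\le\tfrac32\bar\gamma\epsilon_n\le1.$$
So $\tilde u_t$ reaches $[2,4]$ by time $\tau_n+N_n$. It remains there, nondecreasing, until $\tau_{n+1}$. This proves all parts of $(\mathrm H_{n+1})$ except the bound on $y$. The same parts of $(\mathrm H_1)$ hold because $u_t=2$ until $\tau_1$.

On its way, $u_t$ visits $[-\frac12,\frac12]$. At that time,
$$\partial_yf(\mathbf x_t)=\cos y_t+\tanh y_t\ge1-2/n. \tag{15}$$

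**Step 4: the wait.** Since $|\partial_yf|\le2$, we have $1\le|g_{t,3}|\le5$. Hence $h_t:=\gamma_{t,3}$ is nonincreasing and $h_t\asymp(t+1)^{-r}$, with deterministic constants independent of the $\lambda_n$.

By Hoeffding's inequality and a union bound, for large $K$ the event
$$\Omega_0=\Big\{\Big|\sum_{j=k}^{k+l-1}\xi_j\Big|\le K\sqrt{l\log(k+l+1)}\ \text{ for all }k\ge0,\ l\ge1\Big\}$$
has probability at least $1-\varepsilon$. On $\Omega_0$, Abel summation gives, for every $\nu>0$ and $t\ge k$,
$$\sum_{j=k}^{t-1}h_j(\pm3\xi_j-\nu)\le h_k\sup_{l\ge0}\Big(3K\sqrt{l\log(k+l+1)}-\nu l\Big)\le C_\nu h_k\log(k+2). \tag{16}$$

Suppose that $n=0$, or that $(\mathrm H_n)$ holds on $\Omega_0$. Put
$$t'=\tau_n+N_n,\qquad t=\tau_{n+1},\qquad\delta=\delta_{n+1}/3,\qquad\nu=\tfrac12\tanh\delta.$$
Then $|y_{t'}|\le1$, and $y_{j+1}=y_j-h_j(\tanh y_j+3\xi_j)$ for $t'\le j<t$.

If $y_t>\delta$, let $k\ge t'$ be the smallest index such that $y_j>\delta$ for all $j\in[k,t]$. By (16),
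$$y_t\le y_k-\nu\sum_{j=k}^{t-1}h_j+C_\nu h_k\log(k+2). \tag{17}$$
Either $k=t'$ or $y_k\le\delta+5h_{k-1}$. In both cases $y_k\le1+5\bar\gamma$, so (17) bounds $\sum_{j=k}^{t-1}h_j$ by a constant independent of $\lambda_n$.

Now let $\lambda_n\to0$. By Step 2, $t'$ stays bounded and $t\to\infty$, uniformly on $\Omega_0$ and in the later parameters. Since $\sum(j+1)^{-r}=\infty$, also $k\to\infty$ uniformly. Then $k>t'$, and (17) gives $y_t\le\delta+o(1)$. The same argument applies to $-y_t$.

We can therefore fix a deterministic $\lambda_n$ such that $|y_t|\le2\delta$ and $5N_{n+1}h_t\le\delta$ on $\Omega_0$. This completes $(\mathrm H_{n+1})$. By induction, on $\Omega_0$ the bound (15) holds at some time in every interval $[\tau_n,\tau_{n+1})$ with $n\ge1$. ∎

## 6 Conclusion and Discussion

When condition (1) is imposed on each coordinate separately, the function values of SGD, SHB and SNAG still converge, but stationarity depends on how the coordinates share the total stepsize. Balance is the exact condition for the gradient to vanish on every admissible problem. Weak balance is the exact condition for this to happen along a subsequence. Theorem 5 shows that guarantees for the best or average gradient of coordinate-wise AdaGrad cannot in general be upgraded to almost sure convergence of the whole gradient sequence.

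Three questions remain open. The runs in Theorem 2 are unbounded, as the assumptions of [1] permit, and we have not determined the exact conditions for coercive nonconvex costs. We do not know whether five is the smallest dimension in Theorem 4. Finally, the cost in Theorem 5 is not analytic, and we do not know whether an analytic coercive example exists.
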